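# CONVERGENCE OF A MODIFIED BFGS ALGORITHM WITH SHIFTED ARMIJO-GOLDSTEIN STEPLENGTHS WHEN THE GRADIENT IS ONLY CONTINUOUS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng and Li proved that the Coope-Price modification of the BFGS algorithm converges globally and superlinearly for uniformly convex functions with a Lipschitz Hessian. We keep the update and the search direction, and shift the two Armijo-Goldstein bounds upwards by a summable amount computed from earlier steps. For a continuously differentiable function with a bounded level set, we prove that $\liminf\|\nabla f(x_k)\|=0$ in two cases. The first includes all convex and all strictly pseudoconvex functions, and its line search uses function values only. The second covers every function, convex or not, that is constant on no line segment; it needs an additional slope test at some iterations. No Lipschitz or Hölder condition on the gradient is required. If the level set has only one stationary point, where the Hessian is positive definite and Hölder continuous, the convergence is Q-superlinear. Without the shift, the algorithm can fail for a uniformly convex $C^1$ function of three variables.

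*Key words:* BFGS methods, Armijo-Goldstein line search, Non-Lipschitz gradient, Nonconvex minimization, Superlinear convergence.

## 1. Introduction

We consider the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

and the iteration

$$x_{k+1}=x_k+\lambda_kp_k,\qquad p_k=-B_k^{-1}g_k, \tag{1.2}$$

where $g=\nabla f$ and $g_k=g(x_k)$. Write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\Delta_k=-g_k^Ts_k$. The Armijo-Goldstein conditions

$$-\alpha_2\Delta_k\le f(x_{k+1})-f(x_k)\le-\alpha_1\Delta_k,\qquad 0<\alpha_1<\tfrac12<\alpha_2<1, \tag{1.3}$$

can be tested without new gradients, but they do not imply $s_k^Ty_k>0$. Coope and Price [3] therefore put

$$\sigma_k=2\big(f(x_{k+1})-f(x_k)+\Delta_k\big),\qquad z_k=y_k+\frac{\sigma_k-s_k^Ty_k}{\|s_k\|^2}\,s_k, \tag{1.4}$$

so that $s_k^Tz_k=\sigma_k>0$, and update by

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{\sigma_k}. \tag{1.5}$$

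We call (1.2)–(1.5), with $\lambda=1$ tried first, Algorithm (CP). Deng and Li [5] proved that it converges globally and superlinearly when $f$ is uniformly convex on its initial level set and has a Lipschitz Hessian there.

Their proof follows Powell [14] and Byrd and Nocedal [2], and it depends on a uniform bound for $\|z_k\|^2/s_k^Tz_k$. Such bounds come from convexity together with a Lipschitz gradient. These two hypotheses are also present in the explicit BFGS rates of Rodomanov [15], of Jin, Jiang and Mokhtari [10], and of Ding, Jin, Yang and Zhou [7]. Guo and Lewis [9] extend Powell's theorem to certain convex functions that are nonsmooth at the minimizer.

With the usual line searches, BFGS can fail for nonsmooth convex functions [16] and for smooth nonconvex ones [4, 6, 13]. For nonconvex functions, Li and Fukushima [12] regularize the update, and Yuan, Wei and Lu [18] alter the Wolfe conditions. Both papers assume a Lipschitz gradient.

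We show that a change in the line search removes the Lipschitz condition and, for a large class of functions, convexity as well. Replace (1.3) by

$$-\alpha_2\Delta_k+\eta_k\le f(x_{k+1})-f(x_k)\le-\alpha_1\Delta_k+2\eta_k, \tag{1.6}$$

where $\eta_1=0$ and, for a fixed $\kappa\in(0,\alpha_1/8]$,

$$t_k=\Delta_k+\eta_k,\qquad m_k=(t_1\cdots t_k)^{1/k},\qquad \eta_{k+1}=\kappa\min\{1,\|g_{k+1}\|^2\}\,m_k. \tag{1.7}$$

Relaxing the upper bound is familiar from nonmonotone searches [8, 11]. Here the important change is the raised *lower* bound. Away from stationary points, it keeps $\sigma_k$ from falling far below the geometric mean of its predecessors. Xie, Byrd and Nocedal [17] also exclude very small secant pairs, in order to cope with noise, but they separate the pair from the step. In our method $s_k$ is always the step taken.

Let $\Delta_k(\lambda)=-\lambda g_k^Tp_k$ and

$$\psi_k(\lambda)=\frac{f(x_k+\lambda p_k)-f(x_k)+\alpha_2\Delta_k(\lambda)-\eta_k}{(\alpha_2-\alpha_1)\Delta_k(\lambda)+\eta_k},\qquad \bar\psi_k=\min\{1,\max\{0,\psi_k\}\}. \tag{1.8}$$

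Then (1.6) says that $0\le\psi_k(\lambda_k)\le1$.

**Algorithm (SCP)**

1° Choose $x_1$ and a symmetric positive definite $B_1$. Put $k=1$.

2° Stop if $g_k=0$. Otherwise put $p_k=-B_k^{-1}g_k$.

3° Take $\lambda_k=1$ if it satisfies (1.6). Otherwise take any $\lambda_k>0$ that does.

4° (Optional slope test.) If $k\ge2$ and $\|\lambda_kp_k\|^2>k\Delta_k(\lambda_k)$, proceed as follows. Let $\lambda_k^+$ be the first of $2\lambda_k,4\lambda_k,\dots$ at which $\psi_k>1$. Divide $[0,\lambda_k^+]$ into $k$ equal cells, and select one on which the difference quotient $q_k$ of $\bar\psi_k$ is largest. Replace $\lambda_k$ by a point of this cell with $0\le\psi_k\le1$ and $\psi_k'\ge q_k/2$.

5° Compute $x_{k+1}$, $B_{k+1}$ and $\eta_{k+1}$ from (1.2), (1.4), (1.5) and (1.7). Increase $k$ and return to 2°.

Without step 4°, each iteration uses one gradient, as in Algorithm (CP). The matrix is never reset, and no update is skipped.

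For $C^1$ functions with a bounded level set, Theorem 2.1 gives $\liminf\|g_k\|=0$ under either of two geometric assumptions, the second of which requires step 4°. To our knowledge, no published result obtains this for a BFGS-type update, by the choice of steplength alone, when the gradient is only continuous. Theorem 2.2 gives a rate for convex functions with a Hölder gradient. Proposition 2.1 shows that the shift cannot be omitted. Theorem 2.3 recovers the superlinear conclusion of [5] when the stationary point is unique, with second derivatives needed only near that point.

## 2. Main Results

The following assumption is in force for all results on Algorithm (SCP).

**Assumption A.** $f$ is continuously differentiable on $R^n$, and $D=\{x: f(x)\le f(x_1)\}$ is bounded.

For global convergence we add one of the next two.

**Assumption B.** If $x,x'\in D$, $f(x')=f(x)$ and $g(x)^T(x'-x)=0$, then $g(x')=g(x)$.

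**Assumption C.** $f$ is constant on no nondegenerate line segment contained in $D$.

A convex function satisfies B, because $x'$ then minimizes $u\mapsto f(u)-g(x)^Tu$. So does a function that is strictly pseudoconvex on $D$, meaning that $x'\ne x$ and $f(x')\le f(x)$ imply $g(x)^T(x'-x)<0$.

Every real analytic function satisfying A satisfies C. Indeed, if it were constant on a segment in $D$, the whole line through that segment would lie in $D$. The functions considered in [5] satisfy A, B and C.

We assume that the algorithm does not stop. Put

$$\beta=2(1-\alpha_2),\qquad \ell_k=\frac1{g_k^TB_k^{-1}g_k},\qquad T_N=\operatorname{tr}B_1+\sum_{k=1}^N\frac{\|z_k\|^2}{\sigma_k}.$$

Let $\omega$ be the modulus of continuity of $g$ on the convex hull of $D$. It is bounded, and $\omega(\rho)\to0$ as $\rho\to0$. The letters $c$ and $C$ denote positive constants independent of the iteration indices.

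**Lemma 2.1.** *Algorithm (SCP) is well defined, and each line search can be completed in finitely many trials. All iterates lie in $D$, as do all points $x_k+\lambda p_k$ with $\lambda>0$ and $\psi_k(\lambda)\le1$. Moreover $\sum t_k<\infty$, $m_k\to0$, the sequence $f(x_k)$ converges, and*

$$\beta t_k\le\sigma_k\le4t_k, \tag{2.1}$$

$$\frac{\sigma_k}{\|s_k\|}\le2\omega(\|s_k\|),\qquad \|z_k\|\le\|y_k\|+\frac{\sigma_k}{\|s_k\|}\le3\omega(\|s_k\|). \tag{2.2}$$

*Proof.* Suppose $B_k$ is positive definite. Then $\psi_k<0$ for small $\lambda>0$. Since $f$ is bounded below, $\psi_k>1$ for large $\lambda$. Doubling and bisection therefore complete step 3° in finitely many trials.

In step 4° we have $\eta_k>0$, $\bar\psi_k(0)=0$ and $\bar\psi_k(\lambda_k^+)=1$, so $q_k>0$. On the selected cell $\bar\psi_k$ is Lipschitz. Almost everywhere its derivative equals $\psi_k'$ where $0<\psi_k<1$, and zero elsewhere. Hence the open set $\{0<\psi_k<1,\ \psi_k'>q_k/2\}$ meets the interior of the cell, and testing dyadic points finds an admissible steplength.

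Condition (1.6) gives (2.1), so $B_{k+1}$ is positive definite.

By Carleman's inequality $\sum_{j<k}m_j\le e\sum_{j<k}t_j$, we have $\sum_{j\le k}\eta_j\le\kappa e\sum_{j<k}t_j$. Also, (1.6) gives

$$f(x_{j+1})-f(x_j)\le-\alpha_1t_j+\tfrac52\eta_j. \tag{2.3}$$

Since $\frac52\kappa e\le\frac78\alpha_1$, summation yields

$$f(x_k)+2\eta_k\le f(x_1)-\frac{\alpha_1}8\sum_{j<k}t_j .$$

This proves the assertions about $D$ and shows that $\sum t_k<\infty$. Consequently $m_k\to0$. The values $f(x_k)$ converge because $|f(x_{k+1})-f(x_k)|\le2t_k$.

Finally, $\sigma_k=2\int_0^1(g(x_k+\tau s_k)-g_k)^Ts_k\,d\tau$. The vector $z_k$ is the sum of $\sigma_ks_k/\|s_k\|^2$ and the component of $y_k$ orthogonal to $s_k$. These two facts give (2.2). ∎

The next lemma is Powell's trace and determinant argument [14] in our notation.

**Lemma 2.2.** *For every $N$,*

$$\sum_{k=1}^N\ell_k\|g_k\|^2\le T_N,\qquad \prod_{k=1}^N\ell_kt_k\ge\beta^N\Big(\frac n{T_N}\Big)^n\det B_1, \tag{2.4}$$

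*and hence*

$$\prod_{k=1}^N\frac{t_k}{\|g_k\|^2}\ge\Big(\frac{\beta N}{T_N}\Big)^N\Big(\frac n{T_N}\Big)^n\det B_1. \tag{2.5}$$

*Proof.* We have $B_ks_k=-\lambda_kg_k$ and $\lambda_k=\ell_k\Delta_k$. Thus $s_k^TB_ks_k=\ell_k\Delta_k^2$, and the term subtracted in (1.5) is $\ell_kg_kg_k^T$. Taking traces gives

$$\operatorname{tr}B_{N+1}+\sum_{k=1}^N\ell_k\|g_k\|^2=T_N.$$

In particular $\det B_{N+1}\le(T_N/n)^n$. By (2.1) and $\Delta_k\le t_k$,

$$\frac{\det B_{k+1}}{\det B_k}=\frac{\sigma_k}{\ell_k\Delta_k^2}\ge\frac{\beta}{\ell_kt_k}.$$

This proves (2.4). The arithmetic-geometric mean inequality gives $\prod_{k\le N}\ell_k\|g_k\|^2\le(T_N/N)^N$, and (2.5) follows. ∎

Under Assumption A we have no estimate $T_N=O(N)$. Instead we apply Lemma 2.2 at the indices where $m_N$ reaches a new minimum.

**Lemma 2.3.** *Suppose that $\|g_k\|\ge\gamma$ for all $k$, where $0<\gamma\le1$. Then the set $\mathcal N=\{N: m_N=\min_{k\le N}m_k\}$ is infinite, and the following hold as $N\to\infty$ in $\mathcal N$.*

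(a) $\displaystyle\liminf\frac1N\sum_{k=1}^N\|z_k\|^2>0$.

(b) *If $|g_{k+1}^Ts_k|/t_k\to\infty$ along an index set $J$, then $J\cap[1,N]$ has $o(N)$ elements.*

*Proof.* The set $\mathcal N$ is infinite because $m_k>0$ and $m_k\to0$.

Put $\kappa'=\kappa\gamma^2<1$. For $k\ge2$ we have $t_k\ge\eta_k\ge\kappa'm_{k-1}$. Therefore $m_k\ge(\kappa')^{1/k}m_{k-1}$, and

$$m_N\ge m_1N^{\ln\kappa'}. \tag{2.6}$$

For $N\in\mathcal N$, the same lower bound for $t_k$, together with $t_1=m_1$, gives

$$t_k\ge\kappa'm_N\qquad(1\le k\le N). \tag{2.7}$$

For such $N$ put $u_k=\ell_km_N$, $k\le N$. From (2.1), (2.2), (2.4) and (2.7),

$$\gamma^2\sum_{k=1}^Nu_k\le m_NT_N\le m_N\operatorname{tr}B_1+\frac1{\beta\kappa'}\sum_{k=1}^N\|z_k\|^2\le CN. \tag{2.8}$$

By (2.6) and (2.8), $T_N$ grows at most polynomially along $\mathcal N$. Since $\prod u_k=\prod\ell_kt_k$, (2.4) implies

$$\frac1N\sum_{k=1}^N\ln u_k\ge\ln\beta-o(1). \tag{2.9}$$

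The arithmetic mean of the $u_k$ is thus at least $\beta-o(1)$. Inserting this in (2.8) proves (a).

By (2.8) and (2.9), $\sum_{k\le N}(u_k-\ln u_k)\le CN$, and every term of this sum is positive. For any $\delta\in(0,1)$, at most $CN/\ln(1/\delta)$ of the $u_k$ can therefore be smaller than $\delta$.

The Cauchy-Schwarz inequality and $B_{k+1}s_k=z_k$ give $(g_{k+1}^Ts_k)^2\le\sigma_k/\ell_{k+1}$. Hence, for $k<N$ with $g_{k+1}^Ts_k\neq0$,

$$u_{k+1}\le\frac{\ell_{k+1}t_k}{\kappa'}\le\frac4{\kappa'}\Big(\frac{t_k}{g_{k+1}^Ts_k}\Big)^2.$$

The last expression does not depend on $N$, and it is smaller than $\delta$ for all but finitely many $k\in J$. So $J\cap[1,N]$ has at most $CN/\ln(1/\delta)+O(1)$ elements. As $\delta$ is arbitrary, (b) follows. ∎

**Theorem 2.1.** *Let Assumption A hold. Suppose that either*

(i) *Assumption B holds, and step 4° is used or omitted; or*

(ii) *Assumption C holds, and step 4° is used.*

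*Then, for every symmetric positive definite $B_1$, Algorithm (SCP) satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*If every stationary point in $D$ is a global minimizer, then also $f(x_k)\to\min f$.*

*Proof.* The last assertion follows from the first, since $D$ is compact and $f(x_k)$ converges. Suppose that the first is false, so that Lemma 2.3 applies.

(i) Let $(x,x')$ be a cluster point of $(x_k,x_{k+1})$. Lemma 2.1 gives $f(x')=f(x)$ and $g(x)^T(x'-x)=0$, so $g(x')=g(x)$. By compactness, $y_k\to0$.

For any $\rho>0$, (2.2) gives $\sigma_k/\|s_k\|\le\max\{2\omega(\rho),\sigma_k/\rho\}$. Since $\sigma_k\to0$, it follows that $\sigma_k/\|s_k\|\to0$. Thus $z_k\to0$, contrary to Lemma 2.3(a).

(ii) Fix $\rho>0$. We show that only $o(N)$ indices $k\le N$ have $\|s_k\|\ge\rho$, for $N\in\mathcal N$.

If $k\ge2$ and the replacement in step 4° is not triggered, then $\|s_k\|^2\le k\Delta_k$. Since $\sum\Delta_k<\infty$, Kronecker's lemma gives $\sum_{k\le N}k\Delta_k=o(N)$. This settles the claim for these indices.

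Let $J$ be the set of indices at which the replacement is triggered and $\|s_k\|\ge\rho$. We may suppose that $J$ is infinite. For $k\in J$ put $v_k=\lambda_k^+p_k$. Since $\psi_k(\lambda_k^+/2)\le1$, Lemma 2.1 gives $x_k+v_k/2\in D$. Therefore

$$\rho\le\|v_k\|\le2\operatorname{diam}D,\qquad \frac{\lambda_k}{\lambda_k^+}\ge\frac{\rho}{2\operatorname{diam}D}. \tag{2.10}$$

In particular $\Delta_k(\lambda_k^+)\to0$ along $J$.

We claim that $q_k\lambda_k^+\to\infty$ along $J$. It suffices to prove this along any subsequence on which $x_k\to x$ and $v_k\to v\neq0$. The functions $f(x_k+\tau v_k)-f(x_k)$ then converge uniformly on $[0,1]$ to

$$F(\tau)=f(x+\tau v)-f(x).$$

By Assumption C, $F$ vanishes identically on no interval.

Fix an integer $M$. In each interval $((j-1)/M,j/M)$, $1\le j\le M$, choose a nondegenerate closed interval on which $F$ has no zero. Both bounds in (1.6) tend to zero, uniformly for $0\le\lambda\le\lambda_k^+$. Hence, for large $k$, each chosen interval contains a grid point $\tau=i/k$ at which $\bar\psi_k(\tau\lambda_k^+)$ is $0$ or $1$.

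Add to these $M$ grid points the endpoints $\tau=0$ and $\tau=1$, where the values are $0$ and $1$. Between some two consecutive points the value rises from $0$ to $1$, and their distance is at most $2/M$. Thus $q_k\lambda_k^+\ge M/2$, which proves the claim.

By (2.10) and step 4°, $\lambda_k\psi_k'(\lambda_k)\to\infty$ along $J$. Clearing the denominator in (1.8) and differentiating, we find

$$\begin{aligned}
g_{k+1}^Ts_k&=-\alpha_2\Delta_k+(\alpha_2-\alpha_1)\Delta_k\psi_k(\lambda_k)+\lambda_k\psi_k'(\lambda_k)\big[(\alpha_2-\alpha_1)\Delta_k+\eta_k\big]\\
&\ge\big[(\alpha_2-\alpha_1)\lambda_k\psi_k'(\lambda_k)-1\big]t_k .
\end{aligned}$$

Lemma 2.3(b) now shows that $J\cap[1,N]$ has $o(N)$ elements.

By (2.2) we conclude that

$$\frac1N\sum_{k=1}^N\|z_k\|^2\le9\omega(\rho)^2+o(1)\qquad(N\in\mathcal N).$$

For small $\rho$ this contradicts Lemma 2.3(a). ∎

For convex functions, every Hölder exponent gives a polynomial rate. The algorithm does not use the exponent.

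**Theorem 2.2.** *Let Assumption A hold, let $f$ be convex, and let $g$ be locally Hölder continuous with exponent $\nu\in(0,1]$. Then Algorithm (SCP) satisfies*

$$\min_{k\le N}\|g_k\|\le N^{-\nu/2+o(1)}.$$

*Proof.* The function $h(u)=f(u)-f(x_k)-g_k^T(u-x_k)$ is nonnegative, with $h(x_{k+1})=\sigma_k/2$ and $\nabla h(x_{k+1})=y_k$. Evaluate $h$ at distance $\varepsilon\|y_k\|^{1/\nu}$ from $x_{k+1}$ in the direction $-y_k$, with $\varepsilon>0$ small and fixed. This gives $\|y_k\|^{1+1/\nu}\le C\sigma_k$. Also $\sigma_k\le C\|s_k\|^{1+\nu}$. By (2.2),

$$\|z_k\|^2/\sigma_k\le C\sigma_k^{-\theta},\qquad\theta=\frac{1-\nu}{1+\nu}.$$

Let $\gamma=\min\{1,\|g_1\|,\dots,\|g_N\|\}$, and let $K\le N$ minimize $m_k$ over $k\le N$. Then $m_K\le m_N\le C/N$, and $K\to\infty$ as $N\to\infty$. As in (2.7), $t_k\ge\kappa\gamma^2m_K$ for $k\le K$. Hence $T_K\le CK(\gamma^2m_K)^{-\theta}$.

Apply (2.5) at the index $K$ and take $K$-th roots. We obtain

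$$m_K/\gamma^2\ge c\,(\gamma^2m_K)^{\theta'},\qquad\theta'=\theta(1+n/K)\to\theta<1.$$

Thus $\gamma^{2+2\theta'}\le CN^{-(1-\theta')}$ for large $N$. Since $(1-\theta)/(2+2\theta)=\nu/2$, the result follows. ∎

We next show that Theorem 2.1 fails for the unshifted conditions (1.3). We use an extension theorem of Azagra and Mudarra.

**Lemma 2.4.** *Let $E\subset R^n$ be compact, let $F:E\to R$, and let $V:E\to R^n$ be continuous. Suppose that $F(x')>F(x)+V(x)^T(x'-x)$ for all distinct $x,x'\in E$. Then $F$ has a convex $C^1$ extension to $R^n$ whose gradient equals $V$ on $E$.*

*Proof.* This is a special case of the $C^1$ theorem for compact sets in [1]. Whitney's condition holds because the difference of the two sides lies between $0$ and $(V(x')-V(x))^T(x'-x)$. ∎

**Proposition 2.1.** *For any $0<\alpha_1<\frac12<\alpha_2<1$, there are a function $f\in C^1(R^3)$, with $f-\frac12\|\cdot\|^2$ convex, and a run of Algorithm (CP) on $f$ that converges to a nonstationary point.*

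*Proof.* We construct the data $x_k,f_k,g_k$ and then interpolate them.

Let $r_k=-\ell_kB_k^{-1}g_k$. This vector minimizes $v^TB_kv$ subject to $g_k^Tv=-1$. We shall arrange that

$$x_{k+1}=x_k+\Delta_kr_k,\qquad f_{k+1}=f_k-\tfrac12\Delta_k,\qquad g_{k+1}^Tr_k=0. \tag{2.11}$$

Then (1.3) holds, $\sigma_k=s_k^Ty_k=\Delta_k$, and $z_k=y_k$. Hence

$$B_{k+1}=\bar B_k+y_ky_k^T/\Delta_k,\qquad \bar B_k=B_k-\ell_kg_kg_k^T\succeq0,\qquad\bar B_kr_k=0.$$

Adding a multiple of $r_k$ to $v$ changes neither $g_{k+1}^Tv$ nor $v^T\bar B_kv$, whereas $y_k^Tr_k=1$. It follows that $y_k^Tr_{k+1}=0$, and that $r_{k+1}$ does not depend on $\Delta_k$. A second update then gives

$$B_{k+2}=A_k+\frac{y_ky_k^T}{\Delta_k}+\frac{y_{k+1}y_{k+1}^T}{\Delta_{k+1}},\qquad 0\preceq A_k\preceq B_k. \tag{2.12}$$

Start with $x_1=0$, $f_1=0$, $\|g_1\|=1$ and $a_1=1/24$, and choose $B_1$ so that $\|r_1\|\ge a_1^{-2}$. Suppose that $k$ is odd, $\frac12\le\|g_k\|\le2$ and $\|r_k\|\ge a^{-2}$, where $a=a_k$. Put

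$$v=r_k/\|r_k\|^2,\qquad g_{k+1}=(1+a)(g_k+v).$$

This determines $r_{k+1}$. Choose a positive $a_{k+2}\le a/2$ with

$$48\,a_{k+2}\max\{\|r_k\|,\|r_{k+1}\|\}\le1.$$

Let $\varepsilon=a_{k+2}^2/2$, and let $w$ be a unit vector orthogonal to $y_k$ and $r_{k+1}$. Put

$$g_{k+2}=\frac{1+a}a\,y_k+\varepsilon w=g_{k+1}+\frac{1+a}a\,v+\varepsilon w.$$

Then $g_{k+1}^Tr_k=g_{k+2}^Tr_{k+1}=0$, $g_{k+2}^Tr_k\ge0$, and $\|y_k\|,\|y_{k+1}\|\le3a$.

The vectors $y_k$ and $g_{k+2}$ span $r_{k+1}^\perp$, which does not contain $y_{k+1}$. So there is a vector $r^*$, orthogonal to $y_k$ and $y_{k+1}$, with $g_{k+2}^Tr^*=-1$. By (2.12) and the minimizing property of $r_{k+2}$,

$$(y_k^Tr_{k+2})^2\le\Delta_k\,r^{*T}B_kr^*.$$

Take $\Delta_k$ so small that this forces $\frac{1+a}{a}|y_k^Tr_{k+2}|\le\frac12$, whatever $\Delta_{k+1}$ is. The equation $g_{k+2}^Tr_{k+2}=-1$ then gives $\|r_{k+2}\|\ge1/(2\varepsilon)=a_{k+2}^{-2}$.

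Choosing first $\Delta_k$ and then $\Delta_{k+1}$ small enough, we also secure, for $j=k,k+1$ and with $\Delta_0=1$,

$$\Delta_j(1+\|r_j\|)\le\frac{\Delta_{j-1}}{200},\qquad\Delta_j(1+\|r_j\|)^2\le\frac15,\qquad\ell_j\Delta_j<2\alpha_1. \tag{2.13}$$

From an odd index $k$ onwards, the gradients move by at most $12a_k$ in total. In particular $\|g_j-g_1\|\le\frac12$, so the induction continues. The data converge to $x_\infty,f_\infty,g_\infty$, with $g_\infty\ne0$. The choice of $a_{k+2}$ gives

$$g_j^Tr_i\ge-\tfrac14\qquad(i<j\le\infty).$$

For $i<j\le\infty$, (2.13) gives $\|x_j-x_{i+1}\|+|f_j-f_{i+1}|\le\Delta_i/100$. With (2.11), this yields

$$f_j-f_i-g_i^T(x_j-x_i)\ge\frac{\Delta_i}5,\qquad f_i-f_j-g_j^T(x_i-x_j)\ge\frac{\Delta_i}5,\qquad\frac12\|x_j-x_i\|^2\le\frac{\Delta_i}{10}.$$

The points $x_j$, $j\le\infty$, are therefore distinct, and Lemma 2.4 applies to $F(x_j)=f_j-\frac12\|x_j\|^2$ and $V(x_j)=g_j-x_j$. Adding $\frac12\|x\|^2$ to the extension gives $f$.

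It remains to check that the unit trial is rejected. The point $x_{k+1}$ minimizes $f$ on the search line, so (2.13) gives

$$f(x_k+p_k)\ge f_k-\tfrac12\Delta_k>f_k-\alpha_1/\ell_k=f_k+\alpha_1g_k^Tp_k.$$

Thus the sequence is a run of Algorithm (CP). ∎

For the local analysis we use the following result of Byrd and Nocedal.

**Lemma 2.5.** *Let $B_1$ and $G_*$ be symmetric positive definite, and let $B_k$ be generated by (1.5) with $\sigma_k=s_k^Tz_k>0$. If $\sum_k\|z_k-G_*s_k\|/\|s_k\|<\infty$, then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\|(B_k-G_*)s_k\|/\|s_k\|\to0$.*

*Proof.* See [2, Theorem 3.2]. ∎

**Theorem 2.3.** *Let Assumption A and either (i) or (ii) of Theorem 2.1 hold. Suppose that $x_*$ is the only stationary point in $D$, or, alternatively, that the iterates converge to $x_*$. Suppose that $f$ is twice continuously differentiable near $x_*$, that its Hessian $G_*=G(x_*)$ is positive definite, and that*

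$$\|G(x)-G_*\|\le L\|x-x_*\|^\mu$$

*near $x_*$, for some $L,\mu>0$. Then, for every symmetric positive definite $B_1$, Algorithm (SCP) converges to $x_*$ Q-superlinearly. For all large $k$, the step $\lambda_k=1$ is accepted, it also satisfies (1.3), and step 4° makes no replacement.*

*Proof.* If $x_*$ is the only stationary point in $D$, it is the unique global minimizer. Theorem 2.1 then gives $f(x_k)\to f(x_*)$, and hence $x_k\to x_*$. If instead convergence to $x_*$ is assumed, Theorem 2.1 gives $g(x_*)=0$.

In either case, for large $k$ we have $\sigma_k\ge c\|s_k\|^2$ and $\|z_k\|\le C\|s_k\|$. Thus $T_N=O(N)$. By (2.5) and the arithmetic-geometric mean inequality,

$$\sum_{k=1}^N\frac{t_k}{\|g_k\|^2}\ge cN.$$

Put $d_k=f(x_k)-f(x_*)$. For large $k$ we have $cd_k\le\|g_k\|^2\le Cd_k$. Also $\eta_k=o(\|g_k\|^2)$, because $m_k\to0$. So (2.3) gives

$$d_{k+1}\le d_k\exp\big(-c\,t_k/\|g_k\|^2+o(1)\big).$$

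Therefore $d_k$, and with it $\|x_k-x_*\|$, tends to zero R-linearly.

The numbers $\varepsilon_k=\max\{\|x_k-x_*\|,\|x_{k+1}-x_*\|\}^\mu$ are consequently summable. For large $k$ we have $\|y_k-G_*s_k\|\le L\varepsilon_k\|s_k\|$ and

$$\sigma_k-s_k^Ty_k=\int_0^1(1-2\tau)\,s_k^T\big(G(x_k+\tau s_k)-G_*\big)s_k\,d\tau .$$

Hence $\|z_k-G_*s_k\|\le2L\varepsilon_k\|s_k\|$, and Lemma 2.5 applies.

It follows that $g_k=-G_*p_k+o(\|p_k\|)$, and that $\|p_k\|^2$, $\|g_k\|^2$ and $-g_k^Tp_k$ are of the same order. Taylor's formula gives

$$f(x_k+p_k)-f(x_k)=\big(\tfrac12+o(1)\big)g_k^Tp_k .$$

Since $\alpha_1<\frac12<\alpha_2$ and $\eta_k=o(|g_k^Tp_k|)$, the unit step satisfies both (1.3) and (1.6) for large $k$. It also satisfies $\|p_k\|^2\le k\Delta_k(1)$, so step 4° leaves it unchanged. Finally,

$$g_{k+1}=g_k+G_*p_k+o(\|p_k\|)=o(\|g_k\|).$$

As $G_*$ is nonsingular, $\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0$. ∎

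For example, with step 4° the theorem gives superlinear convergence from every $x_1$ and $B_1$ for any coercive real analytic function with a single stationary point and a positive definite Hessian there. Rosenbrock's function of two variables is of this kind. Functions that satisfy neither Assumption B nor Assumption C are not covered by our results.
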